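# Limits of Group Testing for Causally Fair Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal feature selection certifies a feature as fair by finding a set of admissible attributes that makes it independent of the sensitive attributes. For $n$ features and $m$ admissible attributes, exhaustive search uses $n2^m$ conditional independence (CI) tests. Galhotra et al. state that group testing reduces this to $2^mk\log n$ when only $k$ features have no certificate. We study how far the number can be reduced, assuming exact tests, a faithful causal DAG on the observed variables, and at most $n$ sensitive attributes.

We show that the sub-linear bound cannot be attained. Every algorithm needs $\Omega(n)$ tests already for $m=k=1$. Nevertheless, exhaustive search is far from optimal. Our randomized algorithm finds a certificate for every feature that has one, using $O(nm+k2^m+4^m)$ tests in expectation. We prove that this task requires $\Omega(nm+k2^m)$ tests for all $m,k\ge1$, so its complexity is $\Theta(nm+k2^m)$ when $n\ge4^m$.

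## 1 Introduction

Data integration can add thousands of features to a training set, and some of them may be proxies for sensitive attributes. Causal fairness [2] allows the sensitive attributes $\mathbf S$ to influence a prediction only through a designated admissible set $\mathbf A$. Galhotra, Shanmugam, Sattigeri and Varshney [1] select features under this criterion without knowing the causal graph. Their main step accepts a feature $X$ if $X\perp\mathbf S\mid W$ for some $W\subseteq\mathbf A$. We call such a set $W$ a *certificate* of $X$.

Let $n$ be the number of features, $m=|\mathbf A|$, and $k$ the number of features with no certificate. Their algorithm `SeqSel` tries every $W$ for every feature, using $O(n2^m)$ tests. Their algorithm `GrpSel` tests features in groups and halves any group that has no common certificate. Its stated cost is $2^mk\log n$. However, a group can fail even when each member has a certificate, because the certificates may differ. The stated analysis applies when one set certifies all but $k$ features. We show that in general no algorithm achieves that bound.

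Throughout, CI tests are exact, the distribution is faithful to a DAG on the observed variables, and $|\mathbf S|\le n$. Table 1 summarizes the results.

| Setting | Number of CI tests |
|---|---|
| `SeqSel` [1] | $O(n2^m)$ |
| `GrpSel`, as stated in [1] | $O(2^mk\log n)$ |
| Any algorithm using only the kinds of tests in [1] | $\Omega((n-m)2^m)$, even for $k=1$ |
| Any algorithm, certificates not required | $\Omega(n\log(m+1)+k2^m)$ |
| Best algorithm that outputs certificates, $n\ge4^m$ | $\Theta(nm+k2^m)$ |

*Table 1: Worst-case test complexity for $m,k\ge1$. The last three rows are proved here.*

We make the following contributions.

- We prove a linear lower bound for randomized, adaptive algorithms that may test arbitrary sets of variables. It holds for any method that keeps all features with a certificate and drops those on a path $S\to X\to Y$ from a sensitive attribute to the target.
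- We show that grouping the tests of [1] saves at most a constant factor over `SeqSel` in the worst case, even for $k=1$, when $n\ge2m$.
- We give an algorithm, `CutSel`, that shares work between features by conditioning on other features. Apart from an additive $O(4^m)$, it reduces the amortized expected cost of an accepted feature from $2^m$ to $O(m)$. It needs no sparsity assumption.
- We prove that `CutSel` is optimal up to a constant factor among algorithms that output certificates, when $n\ge4^m$.

## 2 Preliminaries

In this section, we fix notation and recall the facts about d-separation that we use.

**Causal DAGs.** Let $G$ be a DAG on $\mathbf V$. We write $\mathrm{An}(U)$ for the ancestors of $U$, including $U$ itself. A set is *ancestral* if it contains the parents of its members, and *closed* if it contains their children.

**d-separation.** A walk may repeat vertices and edges. It is *open given $Z$* if every collider occurrence on it is in $Z$ and every other occurrence, including the endpoints, is outside $Z$. The *moral graph* of an ancestral set is the undirected graph in which each vertex forms a clique with its parents. For disjoint sets $U,U',Z$, the following are equivalent [3, 4]:

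1. $Z$ d-separates $U$ and $U'$, written $U\perp U'\mid Z$.
2. No walk from $U$ to $U'$ is open given $Z$.
3. Every path from $U$ to $U'$ in the moral graph of $\mathrm{An}(U\cup U'\cup Z)$ meets $Z$.

**CI tests.** As in [1], the distribution is Markov and faithful to $G$. A test takes any three disjoint sets and reports whether $U\perp U'\mid Z$. Every DAG has a faithful distribution [5], so we describe instances by their graphs.

Conditioning on an ancestral set reveals ancestry. We prove the following standard facts in the appendix.

**Lemma 1.** *Let $N$ be ancestral.*

*(a) Disjoint sets $U,U'$ outside $N$ are dependent given $N$ iff $\mathrm{An}(U)\cap\mathrm{An}(U')\not\subseteq N$.*

*(b) For $p\in N$, let $R(p,N)=\{v\notin N: v\not\perp p\mid N\setminus\{p\}\}$. A vertex $v\notin N$ lies in $R(p,N)$ iff some directed path from $p$ to $v$ meets $N$ only in $p$. In particular, $R(p,N)$ is closed.*

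## 3 Problem Statement

The variables are $\mathbf V=\mathbf S\cup\mathbf A\cup\mathbf X\cup\{Y\}$, where $\mathbf X$ holds the $n$ features and $Y$ is the target. We assume $m\ge1$ and $1\le|\mathbf S|\le n$. The graph is unknown and otherwise arbitrary.

Let $\mathbf C_1$ be the set of features that have a certificate. We call the remaining features *rejected*, and let $k$ be an upper bound on their number. We consider three tasks, each at least as hard as the next.

**Problem 1 (Certified selection).** Output $\mathbf C_1$ and a certificate for each of its members.

**Problem 2 (Exact selection).** Output $\mathbf C_1$.

**Problem 3 (Safe selection).** Output a superset of $\mathbf C_1$ in which no feature is both a child of a sensitive attribute and a parent of $Y$.

The first phases of `SeqSel` and `GrpSel` accept a feature by finding a certificate, so they address Problem 1. Their second phases add the rejected features that satisfy $X\perp Y\mid\mathbf A\cup\mathbf C_1$. This takes at most $k$ further tests, and the result is a valid answer to Problem 3.

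If the graph were known, one test per feature would suffice.

**Lemma 2 (Tian, Paz and Pearl [6]).** *If $X$ has a certificate, then $\mathbf A\cap\mathrm{An}(\{X\}\cup\mathbf S)$ is a certificate of $X$.*

## 4 Solution Approach

We begin with an example and then describe `CutSel`. Section 4.2 bounds its number of tests, and Section 4.3 proves the lower bounds.

### 4.1 Algorithm

**Example 1.** Take one sensitive attribute $S$, admissible attributes $A_1,\dots,A_m$, and features $H_1,\dots,H_m,X_1,\dots,X_{n-m}$. Include the edges $S\to A_j\leftarrow H_j$ for every $j$. Given bits $\tau_{ij}$, add $A_j\to X_i$ if $\tau_{ij}=1$ and $H_j\to X_i$ if $\tau_{ij}=0$.

Each $H_j$ has the empty certificate. The only certificate of $X_i$ is
$$W_i=\{A_j:\tau_{ij}=1\}.$$
Indeed, omitting a member of $W_i$ leaves $S\to A_j\to X_i$ open, and including any other $A_j$ opens $S\to A_j\leftarrow H_j\to X_i$. Conversely, delete $W_i$ from the moral graph of $\mathrm{An}(\{X_i,S\})$. The component of $X_i$ then consists of $X_i$ and the $H_j$ with $\tau_{ij}=0$, so $W_i$ is a certificate.

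Each $X_i$ therefore hides its own subset of $\mathbf A$. Once the $H_j$ are identified, however, the test $X_i\perp A_j\mid S,H_1,\dots,H_m$ reveals $\tau_{ij}$. `CutSel` learns conditioning sets of this kind from its failed guesses.

**Blocks.** The algorithm maintains an ordered partition of $\mathbf V$ into *blocks*, such that the union of every initial run of blocks is ancestral. It starts with the single block $\mathbf V$. For $a\in\mathbf A$, let $B(a)$ be the block of $a$ and $N(a)$ the union of the earlier blocks.

To *cut* a block $B$ by a closed set $D$, we replace it with $B\setminus D$ followed by $B\cap D$, dropping empty parts. This preserves the ancestral property. Over time, $B(a)$ only shrinks and $N(a)$ only grows.

**Guesses.** For a feature $X$, the algorithm uses at most $m$ tests to compute
$$Z(X)=\{a\in\mathbf A:\ a\not\perp(\{X\}\cup\mathbf S)\setminus N(a)\mid N(a)\},$$
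where the empty set is independent of everything. By Lemma 1(a),
$$a\in Z(X)\iff B(a)\cap\mathrm{An}(a)\cap\mathrm{An}(\{X\}\cup\mathbf S)\neq\emptyset.\tag{1}$$
Thus $Z(X)$ contains the set in Lemma 2, possibly with extra attributes.

**Failed guesses.** For a certificate $W$ of $X$, define
$$D(X,W)=\{v\notin W\cup\mathbf S\cup\{X\}:\ X\not\perp\mathbf S\mid W\cup\{v\}\}.$$
Also let $\mathrm{Dep}(W)$ be the set of vertices reached from $\mathbf S$ by a walk open given $W$, including $\mathbf S$ itself. The next lemma is a variant of lemmas in [7, 8] and is proved in the appendix.

**Lemma 3.** *The set $D(X,W)$ is closed, is contained in $\mathrm{Dep}(W)$, and is disjoint from $\mathrm{An}(\{X\}\cup\mathbf S\cup W)$.*

To *search* $X$ means to test all $2^m$ candidate certificates, and then output one or reject $X$. A search also reveals $D(X,W)\cap\mathbf A$ for every certificate $W$. A set *splits* a block if it contains some but not all of the block's admissible attributes.

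**Algorithm 1: `CutSel`**

*First phase*

1. Choose a uniformly random set $T$ of $\min(n,2^m)$ features, and search each of them.
2. While some $D(X,W)$ with $X\in T$ splits a block, cut that block by $D(X,W)$.
3. Call the resulting blocks *cells*. Call a feature $X$ *regular* if no $D(X,W)$ splits a cell.

*Second phase: for each feature $X\notin T$*

4. Compute $Z(X)$. If $X\perp\mathbf S\mid Z(X)$, output $Z(X)$ and move to the next feature.
5. Otherwise, search $X$.
6. If $X$ has a certificate and is regular, choose a certificate $W$ and an attribute $a\in Z(X)\cap D(X,W)$. Call `repair`$(X,W,a)$.

The choice in line 6 is always possible. Start from the certificate in Lemma 2 and add the remaining members of $Z(X)$ one at a time. Since $Z(X)$ is not a certificate, some addition turns a certificate $W$ into a non-certificate $W\cup\{a\}$. The search reveals such a pair, and it also reveals whether $X$ is regular.

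The repair procedure keeps a set $I_a$, initially empty, for each $a\in\mathbf A$. The cells stay fixed while repairs subdivide them into smaller blocks.

**Algorithm 2: `repair`$(X,W,a)$**

1. Cut $B(a)$ by $D(X,W)$.
2. For each $p\in N(a)$ not previously examined for $a$, record $N_{p,a}=N(a)$. Add $p$ to $I_a$ if $a\in R(p,N_{p,a})$.
3. Find a *pivot* $p\in I_a\cap\mathrm{Dep}(W)$.
4. Cut $B(a)$ by $R(p,N_{p,a})$.

Each cut takes at most one test per vertex of the block. In line 3, we take a sensitive attribute if $I_a$ contains one. Otherwise we repeatedly halve $I_a\setminus W$, using group tests $U\perp\mathbf S\mid W$. If a pivot exists, this finds one in at most $\lceil\log_2|\mathbf V|\rceil$ tests.

### 4.2 Theoretical Analysis

Every certificate that `CutSel` outputs has been tested, and every rejection follows a search. Its output is therefore correct. We now show that pivots exist and that few repairs occur.

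**Lemma 4.** *In line 3 of `repair`, $I_a\cap\mathrm{Dep}(W)\ne\emptyset$.*

*Proof.* After line 1, the block $B=B(a)$ is contained in $D(X,W)$. By Lemma 3, $B$ is disjoint from $\mathrm{An}(\mathbf S\cup W)$, and some walk from $\mathbf S$ to $a$ is open given $W$. Let $p$ be its last vertex outside $B$, and let $v$ be the next vertex.

Suppose the edge between them is $p\leftarrow v$. Following the walk backwards from $v$, we move along directed edges until we reach a collider or the start. Then $v\in\mathrm{An}(W\cup\mathbf S)$, a contradiction.

Hence $p\to v$, which gives $p\in N(a)$ and $p\in\mathrm{Dep}(W)$. The rest of the walk lies in $B$, so it avoids $W$ and has no colliders. It is therefore a directed path from $p$ to $a$ that meets $N(a)$ only in $p$. Since $N_{p,a}\subseteq N(a)$, Lemma 1(b) gives $p\in I_a$. ∎

There can be $2^m$ different sets $\mathrm{Dep}(W)$. The key observation is that they admit only short sequences of the following kind.

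**Lemma 5.** *Let $p_1,\dots,p_r\in\mathbf V$ and $W_1,\dots,W_r\subseteq\mathbf A$. Suppose $p_i\in\mathrm{Dep}(W_i)$ for all $i$, and $p_i\notin\mathrm{Dep}(W_j)$ for all $i<j$. Then $r\le2m+1$.*

*Proof.* Choose a walk $\pi_i$ from $\mathbf S$ to $p_i$ that is open given $W_i$. If $\pi_i$ avoids $\mathbf A$, label it $0$. Otherwise, let its last visit to $\mathbf A$ be at $b$. Label the walk $(b,\text{in})$ if it continues along an edge pointing into $b$. Label it $(b,\text{out})$ if it ends there or continues along an edge pointing out of $b$. In either case, no later vertex is a collider.

There are $2m+1$ labels. Suppose $i<j$ have the same label. If it is $0$, then $\pi_i$ has no colliders and is open given $W_j$.

Otherwise, follow $\pi_j$ to its last visit to $b$, and then follow $\pi_i$ from its last visit to $b$. For the label $(b,\text{in})$, the junction has the same collider status as it had on $\pi_j$. For the label $(b,\text{out})$, we have $b\notin W_j$ and the junction is not a collider. The combined walk is thus open given $W_j$.

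In every case $p_i\in\mathrm{Dep}(W_j)$, a contradiction. So the labels are distinct. ∎

**Lemma 6.** *For each $a^*\in\mathbf A$, at most $4m+1$ calls `repair`$(X,W,a)$ begin with $a^*\in B(a)$.*

*Proof.* If such a call leaves $a$ and $a^*$ in different blocks, then $B(a^*)$ loses an admissible attribute. This happens at most $m-1$ times.

Consider any other such call, and let $p$ be its pivot. Both cutting sets contain $a$, so from the end of the call onwards
$$B(a^*)\subseteq D(X,W)\cap R(p,N_{p,a}).\tag{2}$$
By (1), at the start of the call $B(a^*)$ contains a vertex $c\in\mathrm{An}(\{X\}\cup\mathbf S)$. Fix one such $c$. There are two types of call.

*Type 1: $c\in\mathrm{An}(\mathbf S)$, or $c\in\mathrm{An}(b)$ for some admissible ancestor $b$ of $X$.* Before the call, $B(a^*)$ meets the set $\mathrm{An}(\mathbf S)$ or $\mathrm{An}(b)$ in question. By (2) and Lemma 3, it never meets that set again. Hence there are at most $m+1$ calls of this type.

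*Type 2: all remaining calls.* Here a directed path from $c$ to $X$ avoids $\mathbf A$. Let $\Gamma$ be the cell of $a^*$. Since $X$ is regular and $a\in D(X,W)$, we have $\mathbf A\cap\Gamma\subseteq D(X,W)$. By Lemma 3, no admissible attribute in $\Gamma$ is an ancestor of $X$.

Let $p'$ be the pivot of an earlier call of type 2, made for an attribute $a'\in\Gamma$. By (2) for that call, some directed path from $p'$ to $c$ meets $N_{p',a'}$ only in $p'$. The set $N_{p',a'}$ contains every cell before $\Gamma$, and no ancestor of $c$ lies in a cell after $\Gamma$. So all vertices of this path after $p'$ lie in $\Gamma$. They are ancestors of $X$, so none is admissible.

Joining the two paths gives a directed path from $p'$ to $X$ with no admissible vertex after $p'$. If $p'$ were in $\mathrm{Dep}(W)$, this path would extend an open walk to $X$, although $W$ is a certificate of $X$. Hence $p'\notin\mathrm{Dep}(W)$, whereas the current pivot is in $\mathrm{Dep}(W)$. By Lemma 5, there are at most $2m+1$ calls of type 2.

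The total is at most $(m-1)+(m+1)+(2m+1)=4m+1$. ∎

The next proof is the sampling argument of Clarkson [10], in the form given by Gärtner and Welzl [11].

**Lemma 7.** *The expected number of features that are not regular is at most $nm/2^m$.*

*Proof.* For a set of features $T$, let $\Pi(T)$ be the partition of $\mathbf A$ by membership in the sets $D(X,W)$ with $X\in T$. The cells induce exactly this partition. So $X$ is not regular iff $\Pi(T\cup\{X\})\ne\Pi(T)$.

If $n\le2^m$, every feature is regular. Otherwise let $t=2^m$. A partition of $\mathbf A$ can be strictly refined at most $m-1$ times. Hence every set $T'$ of $t+1$ features has a subset of size at most $m-1$ that already generates $\Pi(T')$. At most $m-1$ members of $T'$ can therefore change the partition by being removed.

It follows that a random feature outside a random $T$ fails to be regular with probability at most $(m-1)/(t+1)$. Multiplying by $n-t$ gives the claim. ∎

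**Theorem 1.** *`CutSel` always solves Problem 1. Without knowing $k$, it uses $O(nm+k2^m+4^m)$ tests in expectation. A deterministic variant uses $O(nm^2+(k+m^3)2^m)$ tests.*

*Proof.* The first phase takes at most $4^m+m|\mathbf V|$ tests. Line 4 of `CutSel` takes at most $(m+1)n$ tests in total.

By Lemma 6, there are at most $m(4m+1)$ repairs. Their costs are as follows.

- Line 2 examines each pair $(p,a)$ at most once, for at most $m|\mathbf V|$ tests.
- Line 3 takes $O(m^2\log|\mathbf V|)=O(m^3+m|\mathbf V|)$ tests in total.
- The two cuts test a vertex $v$ only if the call begins with $v\in B(a)$. Let $a^*$ be the attribute of the last such call. Since blocks only shrink, every such call began with $a^*\in B(a)$. By Lemma 6, these cuts test $v$ at most $2(4m+1)$ times.

Each search in the second phase concerns a rejected feature, concerns a feature that is not regular, or is followed by a repair. By Lemma 7, the expected cost of these searches is at most $(k+m(4m+1))2^m+nm$. Since $|\mathbf V|\le2n+m+1$, the first bound follows.

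For the deterministic variant, start with $T=\emptyset$. Whenever a search finds a feature that is not regular, add it to $T$ and restart from the single block $\mathbf V$ with all sets $I_a$ and $N_{p,a}$ reset. In the second phase, skip features that have already been decided. Each restart strictly refines $\Pi(T)$, so there are at most $m$ runs. Each run costs $O(nm+m^22^m)$, apart from the searches of rejected features, which cost at most $k2^m$ overall. ∎

### 4.3 Limits of Group Testing

We now consider any randomized, adaptive algorithm that makes at most $q$ tests and succeeds with probability at least $2/3$ on every graph with at most $k$ rejected features. Here $1\le k\le n$.

Our instances have one sensitive attribute $S$, which has no parents. The target $Y$ is a child of every other vertex. Any test involving $Y$ then reports dependence, and other tests are unaffected by $Y$. We therefore ignore $Y$ below.

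Each argument uses a graph $G$, possibly random, and *variants* $G^e$ for $e\in E$. All have at most $k$ rejected features, and no output is valid for both $G$ and $G^e$. A test *exposes* $e$ if its answers on $G$ and $G^e$ differ.

**Lemma 8.** *(a) In the run on $G$, each $e$ is exposed with probability at least $1/3$.*

*(b) Suppose $G$ is determined by independent values $(\tau_e)_{e\in E}$, each uniform on $s$ possibilities. Suppose each test can be given one of four marks, depending on $G$, with the following property. The test and its mark determine a subset of $E$ containing everything the test exposes, together with the values $\tau_e$ on that subset. Then*
$$q\ge\frac{|E|\log_2s}{18}-1.$$

*Proof.* (a) Run the algorithm on $G$ and $G^e$ with the same coins. If $e$ is not exposed, the outputs agree, so one is wrong. This has probability at most $2/3$.

(b) Fix the coins so that the expected number of exposed elements is at least $|E|/3$. With probability at least $1/5$, at least $|E|/6$ elements are then exposed. There are at most $8^q$ sequences of answers and marks, and each determines the tests that were made. A sequence from a run exposing at least $|E|/6$ elements fixes that many of the $\tau_e$, so it has probability at most $s^{-|E|/6}$. Thus $8^qs^{-|E|/6}\ge1/5$, which gives the bound. ∎

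We first show that no choice of tests gives sub-linear complexity.

**Theorem 2.** *Problem 3 requires*
$$q\ge\max\left\{\frac{n\log_2(m+1)}{18}-1,\ \frac{k2^m}{3}\right\}.$$

*Proof of the first bound.* Take a complete DAG in the order $S,A_1,\dots,A_m$. Give each feature $X_i$ an independent uniform position $\tau_i\in\{0,\dots,m\}$. Add $A_j\to X_i$ for $j\le\tau_i$ and $X_i\to A_j$ for $j>\tau_i$. The parents of each feature form a certificate. The variant $G^i$ adds $S\to X_i$, so $X_i$ must be dropped and is the only rejected feature.

Suppose a test $U\perp U'\mid Z$ exposes $i$. It holds in $G$ and fails in $G^i$. Let $M$ be the moral graph of $\mathrm{An}(U\cup U'\cup Z)$ in $G$, with $S$ added as an isolated vertex if it is absent. The admissible vertices of $M$ are $A_1,\dots,A_h$ for some $h\ge0$. Features in $M$ have positions at most $h$. Those with smaller positions are adjacent to $S$, because they share the child $A_h$ with it.

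The only possible new moral edge in $G^i$ joins $S$ and $X_i$. Hence $X_i\in M$, $\tau_i=h$, and some path from $U$ to $U'$ avoiding $Z$ uses this edge. If some $A_j$ with $j\le h$ were outside $Z$, we could replace the edge by a detour through $A_j$ in $M$. Therefore $Z\cap\mathbf A=\{A_1,\dots,A_h\}$.

These attributes are all the neighbors of $X_i$ in $M$, so $X_i$ is an endpoint of the path. Say $X_i\in U$. The rest of the path joins $S$ to $U'$ in $M-Z$, so no feature in $U$ is adjacent to $S$ in $M$. Consequently, *every* feature in $U$ has position $h=|Z\cap\mathbf A|$.

Mark each test by which of its two sides contain an exposed feature. Lemma 8(b) applies with $|E|=n$ and $s=m+1$.

*Proof of the second bound.* We adapt the missing-edge construction of [9]. Let $G$ be a complete DAG on $K=\{S\}\cup\mathbf A\cup\{X_1,\dots,X_k\}$ with $S$ first, and leave the other features isolated. For $i\le k$ and $W\subseteq\mathbf A$, obtain $G^{i,W}$ by ordering the complete DAG as $S$, $W$, $X_i$, and then the rest of $K$, and deleting $S\to X_i$. The feature $X_i$ must be dropped in $G$ and kept in $G^{i,W}$.

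In this variant, $S$ and $X_i$ are the only nonadjacent pair in $K$. A set separating them must contain all of $W$ and none of their common children. So a test exposes $(i,W)$ only if its sides meet $K$ in $\{S\}$ and $\{X_i\}$, and $Z\cap K=W$. Each test exposes at most one of the $k2^m$ variants, and Lemma 8(a) gives $q\ge k2^m/3$. ∎

The next theorem accounts for the cost of $\Theta(m)$ tests per accepted feature. Its second part shows that, for tests that do not condition on the sensitive attribute, this cost remains even when no certificates are output.

**Theorem 3.** *Let $n>m$. Problem 1 requires $q\ge m(n-m)-1$. If no test conditions on the sensitive attribute, Problem 2 requires $q\ge m(n-m)/18-1$.*

*Proof.* Let $G$ be Example 1 with independent uniform bits. A correct answer to Problem 1 determines all $m(n-m)$ bits. With fixed coins there are at most $2^q$ outputs, so $2^q\ge\frac23\,2^{m(n-m)}$. This proves the first claim.

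For the second, let $G^{ij}$ give $X_i$ both $A_j$ and $H_j$ as parents. One of the two paths in Example 1 is then open for every $W\subseteq\mathbf A$, so $X_i$ is rejected. All other features keep their certificates.

Consider a test $U\perp U'\mid Z$ with $S\notin Z$, and let $Q=U\cup U'\cup Z$. Define $M$ as in the previous proof, and let $\Sigma$ be the component of $S$ in $M-Z$. Call an index $l$ *active* unless both $A_l$ and $H_l$ lie in $Z$. If the test exposes $(i,j)$, then $X_i\in Q$. Moreover $j$ is active, since otherwise the ancestral set is unchanged and every new moral edge touches $Z$.

Call $X_r\in Q$ *detached* if it has no parent in $\Sigma$. For a detached $X_r$ and an active $l$,
$$\tau_{rl}=1\iff A_l\in Z.\tag{3}$$
To see this, note that a parent $A_l$ outside $Z$ would lie in $\Sigma$. If instead $A_l\in Z$, then $H_l$ is outside $Z$ and adjacent to $S$ in $M$, so $H_l$ cannot be a parent.

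Suppose the test exposes some pair, so that it holds in $G$. Every admissible vertex of $M-Z$ lies in $\Sigma$. There are two cases.

- *Some $H_l$ in $M-Z$ lies outside $\Sigma$.* Then $A_l\notin M$, so $H_l$ is a parent of every $X_r\in Q$. The parents of a vertex form a clique in $M$. Hence every $X_r\in Q$ is detached.
- *Every $H_l$ in $M-Z$ lies in $\Sigma$.* The other components of $M-Z$ are then isolated detached features. All of them, except possibly $X_i$, stay isolated in $G^{ij}$. So $(i,j)$ is exposed only if $X_i$ is on one side of the test and the other side meets $\Sigma$. Since the test holds in $G$, the side containing $X_i$ misses $\Sigma$ and consists of detached features.

Thus one of $U$, $U'$ and $Q\cap\{X_1,\dots,X_{n-m}\}$ consists of detached features and contains $X_i$ for every exposed $(i,j)$. Use three marks for these choices, and a fourth for tests that expose nothing. By (3), Lemma 8(b) applies with $|E|=m(n-m)$ and $s=2$. ∎

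**Corollary 1.** *For $m\ge1$ and $1\le k\le n$, Problem 1 requires $\Omega(nm+k2^m)$ tests. If $n\ge4^m$, its randomized complexity is $\Theta(nm+k2^m)$.*

*Proof.* For $n\ge2m$, combine Theorems 2 and 3. For $n<2m$, we have $nm=O(2^m)$, so Theorem 2 suffices. Theorem 1 gives the upper bound. Stopping an always-correct algorithm at three times its worst-case expected cost leaves error at most $1/3$. The result therefore holds both for bounded error and for the expected cost of always-correct algorithms. ∎

Finally, the tests used in [1] cannot attain the bound of Theorem 1, however they are grouped.

**Theorem 4.** *Let $n>m\ge2$. Suppose every test either involves $Y$ or has the form $U\perp\mathbf S\mid W$ with $U\subseteq\mathbf X$ and $W\subseteq\mathbf A$. Then Problem 3 requires $q\ge(n-m)2^m/48$, even for $k=1$.*

*Proof.* Use Example 1 with uniform bits, and let $G^i$ add $S\to X_i$. A test $U\perp S\mid W$ holds in $G$ iff $W_r=W$ for every $X_r\in U$ and $A_j\notin W$ for every $H_j\in U$.

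Simulate each test by guessing "$W_r=W$" for the features $X_r\in U$ in order, stopping at the first wrong guess. There are at most $q$ wrong guesses in total. If a test exposes $i$, then $X_i\in U$ and the test holds in $G$, so $W_i$ is guessed correctly.

Fix the coins and all $W_r$ with $r\ne i$. Until one succeeds, the guesses for $W_i$ follow a fixed list. The first $2^{m-2}$ of them include $W_i$ with probability at most $1/4$. By Lemma 8(a), at least $2^{m-2}$ wrong guesses are made for $W_i$ with probability at least $1/3-1/4=1/12$. Summing over $i$ proves the bound. ∎

For $m=1$, the corresponding $\Omega(n)$ bound follows from Theorem 2.

## 5 Related Work

The selection rule and the idea of grouping its CI tests are due to Galhotra et al. [1], who build on the fairness definition of Salimi et al. [2]. Zuo et al. [12] select fair features from a partially known causal graph that is supplied as input. Tian, Paz and Pearl [6] find separators in a known graph. In our setting, all information about the graph must be paid for in tests.

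The closest techniques come from causal discovery. Shiragur, Zhang and Uhler [7] use chains of ancestral sets to learn a coarse representation of a DAG in $O(|\mathbf V|^5)$ tests. Franquesa Monés, Zhang and Uhler [8] extend this approach to learn the essential graph in $|\mathbf V|^{O(s)}$ tests, where $s$ is its largest undirected clique size, and prove a $2^{\Omega(s)}$ lower bound. Our use of ancestral chains and of the sets $D(X,W)$ follows these papers. Their bounds do not give ours, since $s$ can be $n$ even when no feature is rejected. The new ingredient in our algorithm is the choice of pivots, which limits the number of repairs independently of $n$ (Lemmas 5 and 6).

Zhang, Shiragur and Uhler [9] show that detecting one missing edge in a clique takes exponentially many tests. Our $k2^m$ term adapts their construction. The terms linear in $n$ need different instances, in which all but at most one feature has a certificate.

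## 6 Conclusion

With exact tests and a faithful DAG, selecting features by the rule of [1] takes linearly many tests in the worst case, even with one admissible attribute and at most one rejected feature. The exponential search for certificates can nevertheless be shared among all accepted features. For certified selection with $n\ge4^m$, the optimal cost is $\Theta(nm+k2^m)$.

Two gaps remain. For smaller $n$, our bounds on certified selection differ by a factor of at most $O(m^3)$. When certificates are not required and tests are unrestricted, the cost per accepted feature lies between $\Omega(\log(m+1))$ and $O(m)$. `CutSel` also uses large conditioning sets, and we make no claim about its accuracy with finite samples.

## Appendix: Proofs

### Proof of Lemma 1

Every edge between $N$ and its complement points out of $N$.

(a) A walk from $U$ to $U'$ that is open given $N$ cannot enter $N$, because its first vertex there would be a non-collider. It therefore has no colliders and has the form $u\leftarrow\cdots\leftarrow c\to\cdots\to u'$ with $c\notin N$, where either half may be empty. Conversely, all descendants of a vertex $c\notin N$ lie outside $N$, so a common ancestor $c\notin N$ gives an open walk.

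(b) By the same argument, a walk from $v$ to $p$ that is open given $N\setminus\{p\}$ first enters $N$ at $p$. Up to that point it has no colliders, and its last edge points out of $p$. Reversing this part gives the required directed path. Conversely, such a path is open. Appending a child to the path stays outside $N$, so $R(p,N)$ is closed. ∎

### Proof of Lemma 3

Let $v\in D(X,W)$, and take a walk from $X$ to $\mathbf S$ that is open given $W\cup\{v\}$. It is not open given $W$, so it visits $v$. Its parts up to the first visit and from the last visit give walks from $X$ to $v$ and from $\mathbf S$ to $v$. Both are open given $W$. In particular, $v\in\mathrm{Dep}(W)$.

Let $c$ be a child of $v$, and extend both walks by $v\to c$. If $c\in W$, joining them at the collider $c$ connects $X$ to $\mathbf S$ given $W$. If $c\in\{X\}\cup\mathbf S$, one of the extended walks already does so. Both cases contradict the fact that $W$ is a certificate.

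So $c\notin W\cup\mathbf S\cup\{X\}$. Stop each walk at its first visit to $c$ and join the two there. If $c$ were a non-collider, the resulting walk would be open given $W$. Thus $c$ is a collider, and the walk is open given $W\cup\{c\}$. Hence $c\in D(X,W)$.

This proves that $D(X,W)$ is closed. It is disjoint from $\{X\}\cup\mathbf S\cup W$ by definition, so it contains no ancestor of that set. ∎
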